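\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\mR}{\mathsf{R}}

\begin{document}

\title{One unfriendly pair can make opinion dynamics exponentially slow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{social Hegselmann-Krause system}, each of $n$ agents repeatedly averages its opinion with those of its neighbors in a social network that lie within unit distance. Bhattacharyya and Shiragur proved that there are only polynomially many non-trivial steps, however the network changes, as long as the system is \emph{friendly}: two interacting agents may stop interacting only when their distance exceeds $1$. They asked whether this condition is tight. We show that it cannot be waived for even one pair of agents. For every fixed $\eta>0$, we construct a system on the line, with a changing network, that has $2^{\Omega(n)}$ non-trivial steps although all pairs but one are friendly and the exceptional pair stops interacting only at distances above $1-\eta$. We also study how large a slack $\eta$ can be granted to all pairs. The polynomial bound survives when $\eta\le 1/(2n^3)$, and no polynomial bound holds when $\eta=\omega(\sqrt{(\log n)/n})$.
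\end{abstract}

\section{Introduction}

People stop listening to each other for two kinds of reasons. Their opinions may have drifted too far apart, or they may lose touch while still broadly agreeing. The bounded confidence model of Hegselmann and Krause \cite{HK02} captures the first reason. Placing its agents on a social network that changes with time adds the second. This paper asks how much of the second kind of separation the dynamics can tolerate.

A \emph{social HK system} consists of initial positions $x_0(1),\dots,x_0(n)$ and a sequence of undirected graphs $G_0,G_1,\dots$ on $[n]$, with a loop at every vertex. Positions are real numbers unless we say otherwise. The \emph{length} of a pair $ij$ at time $t$ is $|x_t(i)-x_t(j)|$. Let $E_t$ be the set of edges of $G_t$ of length at most $1$; these pairs \emph{interact} at time $t$. With $\cN_t(i)=\{j: ij\in E_t\}$, the update is
\begin{equation}\label{eq:update}
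x_{t+1}(i)=\frac{1}{|\cN_t(i)|}\sum_{j\in\cN_t(i)}x_t(j).
\end{equation}
Step $t$ is \emph{$\eps$-non-trivial} if some pair in $E_t$ has length more than $\eps$.\footnote{The introduction of \cite{BS15} has ``at most'' here. We use the meaning that its proofs use.}

Bhattacharyya and Shiragur \cite{BS15}, building on an energy argument of Martinsson \cite{Mar15}, showed that a fixed network allows only $O(n^5/\eps^2)$ such steps. Fixed networks were studied further by Parasnis, Franceschetti and Touri \cite{PFT19} and, with asynchronous updates, by Berenbrink et al.\ \cite{BHK22}. The bound of \cite{BS15} also covers changing networks, under the following hypothesis.

\begin{definition}
A pair $ij$ \emph{falls out} at time $t+1$ if $ij\in E_t\setminus E_{t+1}$ although its length at time $t+1$ is at most $1$. A pair is \emph{friendly} if it never falls out. A system is \emph{friendly} if all its pairs are.
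\end{definition}

Thus a friendly network may gain any links at any time, and may lose links that have been stretched beyond the confidence bound. The authors of \cite{BS15} conjectured that a polynomial bound needs this hypothesis. They asked for an unfriendly system with exponentially many non-trivial steps, and they asked whether friendliness is a tight condition.

The first request can be met from earlier work on consensus algorithms. Olshevsky and Tsitsiklis \cite[Proposition 12]{OT11}, who credit the result to Cao, Spielman and Morse, give a sequence of connected graphs on which averaging needs $2^{\Omega(n)}$ steps to shrink the range of the opinions by a factor of $4$. If the opinions start in $[0,1]$, the confidence bound is never active, so this is also a social HK system. Related examples for random walks are due to Avin, Kouck\'y and Lotker \cite{AKL08} and to Sauerwald and Zanetti \cite{SZ19}. However, these systems are very far from friendly. In the example of \cite{OT11}, $\Omega(n^2)$ pairs fall out, and they do so regardless of their lengths. This leaves open whether a small amount of unfriendliness is harmless, which is the question of tightness.

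\subsection{Our Contributions}

There are two natural ways to weaken friendliness slightly: exempt a few pairs, or let pairs fall out when they are almost out of range anyway. For the latter, call a system \emph{$\eta$-friendly} if pairs fall out only at lengths greater than $1-\eta$. We refer to $\eta$ as the \emph{slack}.

\begin{itemize}
\item \textbf{One unfriendly pair}: Our main result shows that the polynomial bound fails even when a small slack is granted to a single pair.

\begin{theorem}\label{thm:one}
There are constants $c,C>0$ such that for every $\eta\in(0,\frac12]$ and $n\ge C\eta^{-4}$, there is an $\eta$-friendly social HK system of $n$ agents on the line in which all pairs but one are friendly and the first $2^{c\eta^4n}$ steps are all $\frac12$-non-trivial.
\end{theorem}

The network in this theorem also undergoes many friendly changes. By \cite{BS15}, those alone could produce only $O(n^5)$ steps that are $\frac12$-non-trivial. As noted there, Chazelle's results \cite{Cha11} bound the number of such steps by $n^{O(n)}$ with no friendliness at all. So for fixed $\eta$, one pair achieves the unrestricted worst case up to a factor $O(\log n)$ in the exponent. We know of no earlier superpolynomial lower bound with a bounded number of unfriendly pairs, or with small slack.

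\item \textbf{A blurred confidence bound}: Slack arises even on a fixed network if agents cannot tell precisely whether a neighbor is in range. When many pairs are uncertain in this way, a smaller slack suffices.

\begin{theorem}\label{thm:blur}
There are constants $c,C>0$ such that for every $\eta\in(0,\frac12]$ and $n\ge C\eta^{-2}$, there are a graph $G$ and a social HK system of $n$ agents on the line with the following properties. Each $G_t$ is obtained from $G$ by omitting some edges whose lengths at time $t$ lie in $(1-\eta,1)$, and at least $2^{c\eta^2n}$ steps are $\frac12$-non-trivial.
\end{theorem}

Such a system is $\eta$-friendly, so slack $\eta=\omega(\sqrt{(\log n)/n})$ rules out every polynomial bound. In the other direction, a small change to the proof in \cite{BS15} shows that some inverse polynomial slack is safe.

\begin{theorem}\label{thm:upper}
If $\eta\le 1/(2n^3)$, then every $\eta$-friendly social HK system of $n$ agents in Euclidean space $\R^d$ has at most $2n^5/\eps^2$ steps that are $\eps$-non-trivial.
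\end{theorem}

Hence the critical slack lies between two inverse polynomials in $n$. We do not determine its exponent.
\end{itemize}

\subsection{Our Techniques}

\paragraph{A blurred confidence bound.}
On a fixed communication graph, averaging conserves the degree-weighted sum of the positions, which we call momentum. When links come and go, two groups can pull on each other with slightly unequal effects. This sensitivity to degrees also drives the examples in \cite{AKL08,OT11,SZ19}. We arrange cliques in a row so that a clique that has been pulled toward the center can be pulled back by its outer neighbor, which is displaced a little less. The outermost cliques then need to be touched only after exponentially many pulls. The pulls are scheduled by a deterministic walk that imitates a biased random walk, in the spirit of rotor walks \cite{HP10}.

\paragraph{One unfriendly pair.}
A single pair cannot be everywhere in the row, so we build it into a small group of agents, the \emph{crawler}, that travels along the row and does all the pulling. The difficulty is letting go. The crawler's links to the cliques are friendly, so they must be stretched until they break, and the unfriendly link pulls no harder than they do. We solve this with an overshoot of the discrete-time dynamics. Two steps after the pair falls out, each of its members recoils so strongly that it can form a new link and break it in a single step. This gives a brief extra tug, which frees the crawler from a clique. From this we build five short routines. Together they control the position of the crawler and also the amount by which it violates conservation of momentum.

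\section{A Blurred Confidence Bound}\label{sec:blur}

Both lower bounds use the following game. Fix $\gamma\in(0,1)$ and an integer $J\ge1$. Each vertex $b$ of the path $-J,\dots,J$ carries a number $q_b$, initially $0$. A walker starts at $0$ and stops if it reaches $\pm J$. Each time it crosses an edge, the crossing has some \emph{strength} $f\in[\frac12,1]$. For $b\ge0$, and for either direction of travel,
\begin{itemize}
\item crossing $\{b,b+1\}$ adds $f$ to $q_b$ and subtracts $(1-\gamma)f$ from $q_{b+1}$;
\item crossing $\{-b-1,-b\}$ subtracts $f$ from $q_{-b}$ and adds $(1-\gamma)f$ to $q_{-b-1}$.
\end{itemize}
One should think of $q_b$ as a displacement: the two endpoints are pulled together, and the outer one moves less. At $0$, the walker goes left if $q_0>0$ and right otherwise. At $b\ne0$, it goes away from $0$ if $|q_b|\ge2$ and toward $0$ otherwise.

\begin{lemma}\label{lem:walk}
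Whatever the strengths, $|q_b|\le4$ for all $b$ at all times, and the walker makes at least $\frac12e^{\gamma(J-1)}$ crossings.
\end{lemma}

\begin{proof}
The number $q_b$ changes only when the walker enters or leaves $b$, and the walker can return to $b$ only along the edge by which it left. A departure and the following return therefore change $q_b$ in the same direction, by at most $2$ in total. This gives $|q_0|\le2$.

Let $b>0$. After the first arrival at $b$ we have $-1\le q_b<0$. An outward excursion starts with $q_b\le-2$ and raises $q_b$. An inward excursion starts with $q_b>-2$ and lowers it. Hence $-4\le q_b\le0$ always. The case $b<0$ is symmetric.

If the walker never stops, we are done. Suppose it stops at $J$, the other case being symmetric. Let $F_b$ be the total strength of the crossings of $\{b,b+1\}$. For $0<b<J$ we have $F_b-(1-\gamma)F_{b-1}=q_b\le0$. Since $F_{J-1}\ge\frac12$, it follows that $F_0\ge\frac12(1-\gamma)^{-(J-1)}\ge\frac12e^{\gamma(J-1)}$. Each crossing contributes at most $1$ to $F_0$.
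\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blur}]
Let $m=\lceil13/\eta\rceil\ge26$ and $J=\lfloor n/(2m)\rfloor-1$. For each $b\in\{-J,\dots,J\}$, take a clique of $m$ agents, all starting at its \emph{home} $b(1-\eta/2)$. Join every two consecutive cliques by a \emph{bridge} of two edges, from one agent of the outer clique to two agents of the inner clique. Any remaining agents are isolated. This defines $G$. The clique edges belong to every $G_t$.

To \emph{fire} a bridge, we include it for one step with all other bridges omitted, and then omit all bridges for one step. Suppose that beforehand each clique sits at a point, and the bridge has length $\ell<1$. In the first step, two inner agents move by $\ell/(m+1)$ each and one outer agent moves by $2\ell/(m+2)$. In the second step, each clique collapses to its mean. The inner and outer cliques have then moved toward each other by
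\[
\frac{2}{m^2}f\quad\text{and}\quad\frac{2}{m^2}(1-\gamma)f
\quad\text{respectively, where}\quad f=\frac{m\ell}{m+1},\quad \gamma=\frac1{m+2}.
\]

We fire the bridges in the order in which the walker crosses the edges. Inductively, between firings clique $b$ is displaced by $2q_b/m^2$ from its home, and by Lemma \ref{lem:walk} this is at most $8/m^2$ in absolute value. So $\frac34-16/m^2\le\ell<1$ at the next firing, and its strength $f$ indeed lies in $[\frac12,1]$. Even during a firing, each agent is within $8/m^2+2/m\le3/m$ of its home. As $6/m<\eta/2$, all bridge edges have lengths in $(1-\eta,1)$ at all times, and all clique edges are shorter than $1$. If the walker stops, we put $G_t=G$ from then on.

Each firing contains a $\frac12$-non-trivial step. For $C$ large we have $J-1\ge n/(4m)$, so there are at least $\frac12\exp\big(n/(4m(m+2))\big)\ge2^{c\eta^2n}$ firings.
\end{proof}

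\subsection{Very small slack}

Here positions lie in $\R^d$, and $\ell_t(i,j)=\|x_t(i)-x_t(j)\|_2$. We use the following fact about a single step. It combines the inequality established in the proof of Proposition 1 of \cite{BS15} with the eigenvalue bound in Proposition 2 there.

\begin{proposition}[\cite{Mar15,BS15}]\label{prop:gap}
In every step of a social HK system,
\[
\sum_{(i,j)\in E_t}\ell_{t+1}(i,j)^2\le(1-n^{-3})^2\sum_{(i,j)\in E_t}\ell_t(i,j)^2 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider the energy $\cE_t=\sum_{(i,j)\in E_t}\ell_t(i,j)^2+\sum_{(i,j)\notin E_t}1$ of \cite{BS15}, which lies in $[0,n^2]$. A pair outside $E_t$ contributes at most $1$ to $\cE_{t+1}$. A pair in $E_t$ contributes at most $\ell_{t+1}(i,j)^2/(1-\eta)^2$, because it can leave only if $\ell_{t+1}(i,j)>1-\eta$. Put $\alpha=1/(2n^3)$. Then $(1-2\alpha)/(1-\eta)\le1-\alpha$, so Proposition \ref{prop:gap} gives
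\[
\cE_t-\cE_{t+1}\ge\big(1-(1-\alpha)^2\big)\sum_{(i,j)\in E_t}\ell_t(i,j)^2\ge\alpha\sum_{(i,j)\in E_t}\ell_t(i,j)^2 .
\]
Thus the energy never rises, and it drops by at least $\alpha\eps^2$ in each $\eps$-non-trivial step.
\end{proof}

\section{One Unfriendly Pair}\label{sec:one}

Let $m$ be an integer larger than a suitable absolute constant, and set
\[
W=\lceil\ln m\rceil,\qquad K=mW,\qquad k=\lceil m^{7/4}\rceil,\qquad P=m^2W^3,\qquad Q=100K .
\]
Define the spacing $s$ by
\[
Qs=3+\frac{11}{6m}-\frac{32}{27K},
\]
and note that $sK=0.03+o(1)<\frac1{27}$. Throughout this section, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$. They are uniform in the number of agents, in time, and in all choices that we make.

\subsection{The crawler and the anchors}

Each $G_t$ consists of a fixed set of \emph{permanent} edges, which includes the loops, and a few \emph{temporary} edges. The components of the permanent graph are as follows.
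\begin{itemize}
\item The \emph{anchors} $A_j$, for $-JQ\le j<(J+1)Q$, where $J$ is chosen later. Each is a clique of $k$ agents, one of which is its \emph{port}. The \emph{home} of $A_j$ is the point $js$.
\item The left half $U$ of the \emph{crawler}. It has a clique of $K$ agents, one of which is the \emph{hand} $h$. It also has a \emph{tip} $u$, and $m$ \emph{connectors}, each adjacent to $h$ and to $u$.
\item The right half $U'$ of the crawler. It is a copy of $U$, with hand $h'$ and tip $u'$.
\end{itemize}
There are three kinds of temporary edges. The \emph{tie} is the edge $uu'$, and this will be the unfriendly pair. The \emph{tugs} are the edges $u'h$ and $uh'$. A \emph{grip} joins a hand to a port. We call $A_j$ and $A_{j+Q}$ the left and right anchors of \emph{station} $j$. At that station the crawler normally looks as follows, where each labeled edge has length just under $1$:
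\[
A_j\ \overset{\text{grip}}{\longleftrightarrow}\
\underbrace{h\ \text{--}\ \text{connectors}\ \text{--}\ u}_{U}\
\overset{\text{tie}}{\longleftrightarrow}\
\underbrace{u'\ \text{--}\ \text{connectors}\ \text{--}\ h'}_{U'}\
\overset{\text{grip}}{\longleftrightarrow}\ A_{j+Q}.
\]

The clique agents of $U$ other than $h$ start at a common position, and by symmetry they always share one. Call it $a$. The same holds for the connectors of $U$, for the corresponding sets in $U'$, and for the non-port agents of each anchor. Define $y,z,w$ by
\[
x(u)=a+\frac ym,\qquad x(\text{connector})=a+\frac zm,\qquad x(h)=a+\frac wK .
\]
Define $a',y',z',w'$ for $U'$ in the same way but with minus signs, so that $x(u')=a'-y'/m$, and so on. For real $\xi$, the intended values of $a$ and $a'$ at ``station $\xi$'' are
\[
a(\xi)=\xi s+1-\frac{16}{27K},\qquad
a'(\xi)=(\xi+Q)s-1+\frac{16}{27K}=a(\xi)+1+\frac{11}{6m}.
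\]

Let $d(i)$ be the number of permanent neighbors of $i$, counting $i$ itself. The \emph{momentum} of a component $B$ is $\mu(B)=\sum_{i\in B}d(i)x(i)$. The update \eqref{eq:update} can be rewritten as
\[
d(i)\big(x_{t+1}(i)-x_t(i)\big)=\sum_{j:\ ij\text{ permanent}}\big(x_t(j)-x_t(i)\big)+\sum_{j:\ ij\text{ temporary}}\big(x_t(j)-x_{t+1}(i)\big),
\]
provided that all edges of $G_t$ have length at most $1$, as they will. The permanent terms cancel on summing over $B$, so
\begin{equation}\label{eq:mom}
\mu_{t+1}(B)-\mu_t(B)=\sum_{i\in B}\ \sum_{j:\ ij\text{ temporary}}\big(x_t(j)-x_{t+1}(i)\big).
\end{equation}
Let $M=\sum_{i\in U}d(i)=K^2+5m+1$. While $y,z,w$ are bounded we have $\mu(U)=Ma+O(1)$, and likewise for $U'$.

The \emph{load} of $A_j$ is $p_j=\mu(A_j)-k^2js$, so the mean position of $A_j$ is $js+p_j/k^2$. Anchors start with diameter $0$, and their diameter never exceeds $2/k$. Indeed, in each step the non-port agents move to the current mean. The port has at most one temporary neighbor, which by induction is within distance $2$ of that mean, so the port lands within $2/(k+1)$ of it. Since $1/k$ and $P/k^2$ are both $o(1/K)$, we conclude:
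\begin{equation}\label{eq:port}
\text{if }|p_j|=O(P),\text{ then the port of }A_j\text{ is at }js+o(1/K).
\end{equation}

\subsection{Five moves}

A \emph{round} consists of $W$ steps, numbered $0,\dots,W-1$. A \emph{move} consists of one or two rounds. At the beginning and end of a move, each hand grips one anchor. The temporary edges during the moves are exactly as follows.
\begin{itemize}
\item[$\mB$:] One round. The tie is present except in step $0$. Both grips are present throughout.
\item[$\mL$:] One round. The tie is present except in steps $0$ and $2$. The tug $u'h$ is present in step $2$ only. The left hand grips its old anchor in steps $0,1,2$, nothing in steps $3,4$, and a \emph{new} anchor from step $5$ on. The new anchor may equal the old one. The right grip is present throughout.
\item[$\mL^*$:] Two consecutive rounds of type $\mL$, except that the left hand grips nothing from step $3$ of the first round through step $4$ of the second.
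\item[$\mR,\mR^*$:] The mirror images of $\mL$ and $\mL^*$.
\end{itemize}

\begin{definition}\label{def:ready}
The crawler is \emph{ready at} $\xi\in\R$ if:
\begin{enumerate}
\item[(i)] $(y,z,w)$ and $(y',z',w')$ are within $W^{-1/2}$ of $(2,1,0)$ in each coordinate;
\item[(ii)] $|\mu(U)-Ma(\xi)|\le W^3$ and $|\mu(U')-Ma'(\xi)|\le W^3$;
\item[(iii)] the left hand grips $A_i$ and the right hand grips $A_{i'+Q}$, where $|i-\xi|\le1$ and $|i'-\xi|\le1$;
\item[(iv)] all loads are at most $20P$ in absolute value.
\end{enumerate}
A move is \emph{admissible} if it starts with the crawler ready at some $\xi$ and its new anchor, if any, also obeys (iii).
\end{definition}

The next lemma shows that admissible moves respect friendliness for every pair other than $uu'$.

\begin{lemma}\label{lem:legal}
During an admissible move:
\begin{enumerate}
\item[(a)] every edge of $G_t$ has length less than $1$ at time $t$, and the temporary ones have length $1-O(1/m)$;
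\item[(b)] every grip or tug in $G_t$ but not in $G_{t+1}$ has length more than $1$ at time $t+1$;
\item[(c)] the length of $uu'$ stays in $(1-3/m,\,1)$;
\item[(d)] $y,z,w,y',z',w'$ stay bounded by $3$ in absolute value, and condition (i) holds again at the end.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry it is enough to treat $\mB$, $\mL$ and $\mL^*$. We use induction on time within the move. As long as the six variables are bounded by $3$, the rule $a_{t+1}=a_t+w_t/K^2$ and condition (ii) give $a=a(\xi)+O(W^3/K^2)=a(\xi)+o(1/K)$, and likewise for $a'$. By \eqref{eq:mom}, loads change by $O(W)$ during the move, so \eqref{eq:port} applies. Hence the lengths of the tie, of the tug $u'h$, and of a left grip on $A_i$ are, respectively,
\begin{equation}\label{eq:lengths}
1+\frac{\frac{11}6-y-y'+o(1)}{m},\qquad
1+\frac{\frac{11}6-y'+o(1)}{m},\qquad
1+\frac{w-\theta+o(1)}{K}.
\end{equation}
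Here $\theta=\frac{16}{27}+(i-\xi)sK$ lies in $[\frac{15}{27},\frac{17}{27}]$. The right grip obeys the last formula with $w'$ in place of $w$ and with its own $\theta$ in the same interval. Permanent edges have length $O(1/m)$.

In step $t$, let $\psi_t$ be the number of temporary edges at $u$, let $\sigma_t$ be the number of tugs at $h$, and let $\beta_t$ be the number of grips at $h$. Each is $0$ or $1$. The new positions of the tip, a connector and the hand, measured from $a_t$, are
\[
\frac{y_t/m+z_t+\psi_t+O(1/m)}{m+1+\psi_t},\qquad
\frac13\Big(\frac{y_t+z_t}{m}+\frac{w_t}{K}\Big),\qquad
\frac{w_t/K+z_t+\sigma_t-\beta_t+O(1/m)}{K+m+\sigma_t+\beta_t}.
\]
Since $m/K=1/W$, the following hold up to errors $O(1/W)$:
\begin{equation}\label{eq:ideal}
y_{t+1}=z_t+\psi_t,\qquad z_{t+1}=\frac{y_t+z_t}{3},\qquad w_{t+1}=z_t+\sigma_t-\beta_t .
\end{equation}
The same is true of the primed variables.

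The linear map $(y,z)\mapsto(z,(y+z)/3)$ contracts the norm $\max(\frac34|y|,|z|)$ by a factor $\frac79$. So errors do not accumulate. Throughout a round, the variables stay within $O(W^{-1/2})$ of the \emph{ideal} values, obtained by solving \eqref{eq:ideal} exactly from $(y,z)=(y',z')=(2,1)$. The ideal values satisfy $0\le y\le2$, $0\le z\le1$ and $-1\le w\le2$, which maintains the bound of $3$. From step $3$ on, the tie is present and $(2,1)$ is the fixed point of the recurrence for $(y,z)$. Hence $(y,z)$ and $(y',z')$ are within $O((7/9)^W+1/W)=O(1/W)$ of $(2,1)$ at times $W-1$ and $W$. A hand that grips in step $W-1$ then has $w_W=O(1/W)$. This gives (d), and it also provides the starting values for the second round of $\mL^*$.

It remains to check \eqref{eq:lengths} on the ideal values, with a constant margin. For $\mL$ they begin as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccccc}
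t&0&1&2&3&4&5\\\hline
\text{tie}&\text{no}&\text{yes}&\text{no}&\text{yes}&\text{yes}&\text{yes}\\
\text{tug }u'h&\text{no}&\text{no}&\text{yes}&\text{no}&\text{no}&\text{no}\\
\text{left grip}&\text{old}&\text{old}&\text{old}&\text{no}&\text{no}&\text{new}\\\hline
y&2&1&2&2/3&17/9&41/27\\
z&1&1&2/3&8/9&14/27&65/81\\
w&0&0&0&2/3&8/9&14/27\\\hline
y'&2&1&2&5/3&17/9&50/27\\
z'&1&1&2/3&8/9&23/27&74/81
\end{array}
\]
\begin{itemize}
\item \emph{The tie.} We always have $2\le y+y'\le4$. For $t\le3$ this is read from the table, and for $t\ge4$ both $y$ and $y'$ are at least $1$. So $\frac{11}6-y-y'\in[-\frac{13}6,-\frac16]$, which gives (c).
\item \emph{The tug.} Since $y'_2=2>\frac{11}6>\frac53=y'_3$, it is shorter than $1$ at time $2$ and longer than $1$ at time $3$.
\item \emph{Continuing grips.} At the start of the move $w=w'=0$. After any step in which a hand grips and is not tugged, its $w$ is at most $0$. At these times the grip is shorter than $1$.
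\item \emph{Letting go.} Since $w_3=\frac{18}{27}>\frac{17}{27}$, the old left grip is longer than $1$ at time $3$.
\item \emph{Taking hold.} Since $w_5=\frac{14}{27}<\frac{15}{27}$, the new left grip is shorter than $1$ at time $5$.
\end{itemize}
This proves (a)--(c) for $\mL$. The ideal recurrences for $y,z,y',z'$ do not involve the grips, so these four rows are the same in both rounds of $\mL^*$. The hand lets go in the first round as above. In the second round we again have $w_5=z_4=\frac{14}{27}$, so it can take hold. In $\mB$, both $(y,z)$ and $(y',z')$ follow the last two rows of the table. Hence $2\le y+y'\le4$, and there are only continuing grips.
\end{proof}

We next compute what the moves accomplish. Let
\[
\Pi=\mu(U)+\mu(U')+\sum_jp_j,\qquad \Phi=\big(\mu(U),\ \mu(U'),\ m\Pi\big)\in\R^3 .
\]
Up to an additive constant, $\Pi$ is the total momentum.

\begin{lemma}\label{lem:effect}
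An admissible move changes $\Phi$ by $\lambda(e+o(1))$, where $\lambda$ and $e$ are given by
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccc}
&\mB&\mL&\mR&\mL^*&\mR^*\\\hline
\lambda&1&1&1&W&W\\
e&(-1,1,0)&(1,1,-\frac43)&(-1,-1,\frac43)&(1,0,0)&(0,-1,0)
\end{array}
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mom} and Lemma \ref{lem:legal}, in each step a temporary edge adds $1+O(1/m)$ to the momentum of the component at its left end and $-1+O(1/m)$ to that at its right end. Over a move these errors total $O(W/m)=o(1)$, so for the first two coordinates we only need to count steps. We list the contributions in the order tie, tug, grip.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|l|l}
&\text{change in }\mu(U)&\text{change in }\mu(U')\\\hline
\mB&(W-1)+0-W=-1&-(W-1)-0+W=1\\
\mL&(W-2)+1-(W-2)=1&-(W-2)-1+W=1\\
\mL^*&(2W-4)+2-(W-2)=W&-(2W-4)-2+2W=2
\end{array}
\]

The third coordinate needs more precision. Write $\Delta_t(i)=x_{t+1}(i)-x_t(i)$. By \eqref{eq:mom}, a temporary edge $ij$ present in step $t$ changes $\Pi$ by exactly $-\Delta_t(i)-\Delta_t(j)$.

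For a grip, these terms telescope over each interval in which it is present, and a move has at most three such intervals. Over an interval, a hand is displaced by $O(1/K)$ and a port by $O(1/k+W/k^2)$. So the grips contribute $o(1/m)$.

The net displacement of each tip over a whole round is $o(1/m)$. Up to that error, the tie therefore contributes the sum of $\Delta_t(u)+\Delta_t(u')$ over the steps in which it is \emph{absent}. By the ideal values in the proof of Lemma \ref{lem:legal}, again up to $o(1/m)$,
\[
\Delta_0(u)=-\frac1m,\qquad \Delta_0(u')=\frac1m,
\]
so step $0$ contributes nothing. This settles $\mB$. In step $2$ of a round of $\mL$ or $\mL^*$, the absent tie contributes $\Delta_2(u)+\Delta_2(u')$ and the tug contributes $-\Delta_2(u')-\Delta_2(h)$. Their sum is
\[
\Delta_2(u)-\Delta_2(h)=\frac{\frac23-2+o(1)}{m}=\frac{-\frac43+o(1)}{m}.
\]
Hence $\mL$ changes $\Phi$ by $(1,1,-\frac43)+o(1)$, and $\mL^*$ changes it by $(W,2,-\frac83)+o(1)=W((1,0,0)+o(1))$. Reflection exchanges the first two coordinates and negates all three, which gives $\mR$ and $\mR^*$.
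\end{proof}

The five vectors $e$ span $\R^3$ and sum to zero. So every nonzero vector has negative inner product with one of them. By compactness, there is an absolute constant $\kappa\in(0,\frac12]$ such that
\begin{equation}\label{eq:span}
\text{for every }D\in\R^3,\text{ some move has }\langle e,D\rangle\le-3\kappa\|D\|.
\end{equation}

\subsection{Steering the crawler}

Say that the crawler is \emph{parked} at station $i$ if it is ready at $i$, its hands grip $A_i$ and $A_{i+Q}$, and condition (ii) holds with $W^2$ in place of $W^3$. The next lemma lets a parked crawler go to an adjacent station and pull the two anchors there together by prescribed, unequal amounts.

\begin{lemma}\label{lem:visit}
Suppose that the crawler is parked at station $i$ and all loads are at most $5P$ in absolute value. Let $j$ be a station with $|j-i|\le1$, and let $X,Y\in[P/2,2P]$ satisfy $|X-Y|\le2K$. Then there is a sequence of admissible moves, called a \emph{visit} to $j$, with the following outcome.
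\begin{itemize}
\item The crawler is parked at $j$.
\item The load $p_j$ has risen by $X+O(W)$, and $p_{j+Q}$ has fallen by $Y+O(W)$.
\item If $i\neq j$, then $p_i$ and $p_{i+Q}$ have changed by $O(W)$. No other load has changed.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S$ be the initial sum of the loads. First perform $\mL$ with new anchor $A_j$, and then $\mR$ with new anchor $A_{j+Q}$. These moves change $\Phi$ by $O(1)$ and the loads by $O(W)$, so both are admissible with $\xi=i$. In all later moves, the new anchor equals the old one.

Let $\Phi_0$ be the current value of $\Phi$, and let
\[
\Phi_1=\Big(Ma(j),\ Ma'(j),\ m\big(Ma(j)+Ma'(j)+S+X-Y\big)\Big).
\]
Since $Ms=O(K)$ and $|X-Y|\le2K$, we have $\|\Phi_1-\Phi_0\|=O(mK)$. Let a target point travel along the segment from $\Phi_0$ to $\Phi_1$, advancing by $\kappa$ per move until it arrives, and then stay at $\Phi_1$. Let $D$ be $\Phi$ minus the target, so that $D=0$ at first. We always choose a move satisfying \eqref{eq:span}. We stop at the end of the first move after which $p_j$ has risen by at least $X$ since the visit began.

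We show by induction that these moves are admissible. By Lemma \ref{lem:effect}, an admissible move so chosen changes $D$ by a vector $g$ with $\|g\|\le3\lambda$ and
\[
\langle g,D\rangle\le\big(-3\kappa\lambda+o(\lambda)+\kappa\big)\|D\|\le-\kappa\lambda\|D\|.
\]
Thus $\|D+g\|^2\le\|D\|^2-2\kappa\lambda\|D\|+9\lambda^2$. As $\lambda\le W$, the norm of $D$ cannot increase when it is at least $5W/\kappa$. Therefore
\begin{equation}\label{eq:track}
\|D\|\le5W/\kappa+3W=O(W).
\end{equation}
The first two coordinates of the target are within $W^2+O(1)$ of $Ma(\xi)$ and $Ma'(\xi)$ for some $\xi$ between $i$ and $j$. So conditions (ii) and (iii) hold at this $\xi$ before the next move. Condition (i) holds by Lemma \ref{lem:legal}.

For (iv), note that each grip is present for between $W-2$ and $2W$ steps of any move. Each move therefore raises $p_j$, and lowers $p_{j+Q}$, by an amount between $W/2$ and $3W$. So we stop after at most $4P/W+1$ moves, and no load exceeds $17P+O(W)\le20P$ in absolute value. This completes the induction.

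The target reaches $\Phi_1$ within $O(mK)$ moves. By then $p_j$ has risen by only $O(mKW)=O(P/W)<X$. So the target is at $\Phi_1$ when we stop. By \eqref{eq:track}, the crawler is then parked at $j$ and the sum of the loads is $S+X-Y+O(W)$. By the stopping rule, $p_j$ has risen by $X+O(W)$. Apart from $p_j$ and $p_{j+Q}$, only $p_i$ and $p_{i+Q}$ can have changed, and only during the first two moves. Hence $p_{j+Q}$ has fallen by $Y+O(W)$.
\end{proof}

We can now make the crawler play the game of Section \ref{sec:blur}.

\medskip
\noindent\textbf{Theorem \ref{thm:one} (recalled)} \emph{There are constants $c,C>0$ such that for every $\eta\in(0,\frac12]$ and $n\ge C\eta^{-4}$, there is an $\eta$-friendly social HK system of $n$ agents on the line in which all pairs but one are friendly and the first $2^{c\eta^4n}$ steps are all $\frac12$-non-trivial.}

\begin{proof}
Let $m=\max(m_0,\lceil3/\eta\rceil)$, where $m_0$ is a sufficiently large absolute constant. Then $m\eta$ is bounded by an absolute constant, so we can choose $C$ to ensure $n\ge m^4$. Put
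\[
\gamma=\frac KP=\frac1{mW^2},\qquad J=\Big\lfloor\frac n{2Qk}\Big\rfloor-1 .
\]
The construction uses $(2J+1)Qk+2(K+m+1)\le n$ agents, and the rest are isolated. We have $Qk/\gamma=100m^2W^3k\le m^4$. Hence $n/(Qk)\ge1/\gamma\ge12$, which gives $J-1\ge n/(4Qk)$ and
\begin{equation}\label{eq:count}
\gamma(J-1)\ge\frac{n}{4m^4}.
\end{equation}
Initially every anchor is at its home, $a=a(0)$, $a'=a'(0)$, and $(y,z,w)=(y',z',w')=(2,1,0)$. With its hands on $A_0$ and $A_Q$, the crawler is parked at station $0$.

Run the game with all strengths equal to $1$. Associate with vertex $b$ the block of anchors $A_{bQ},\dots,A_{bQ+Q-1}$. When the walker goes from $b$ to $b+1$, the crawler visits stations $bQ,\dots,bQ+Q-1$ in increasing order. When the walker goes from $b+1$ to $b$, the crawler visits the same stations in decreasing order. Whenever the walker is at $b$, the crawler is thus parked at $bQ-1$ or $bQ$, and so consecutive visits are to equal or adjacent stations.

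During a crossing of $\{b,b+1\}$, each anchor of block $b$ serves once as the left anchor of a visited station, and each anchor of block $b+1$ serves once as the right anchor. We give each anchor a \emph{planned load}, initially $0$. When it serves, its planned load becomes $P$ times the number that its vertex carries after the crossing. By Lemma \ref{lem:walk}, planned loads are at most $4P$ in absolute value. In a visit, the planned rise of the left anchor and the planned fall of the right anchor are $P$ and $(1-\gamma)P=P-K$, in one order or the other.

We claim that between visits, each load is within $O(W)$ of its planned value. Given this before a visit to $j$, choose $X$ and $Y$ to be the amounts that would bring $p_j$ and $p_{j+Q}$ exactly to their new planned values. Then $X,Y\in[P/2,2P]$ and $|X-Y|\le K+O(W)\le2K$, and all loads are at most $5P$ in absolute value. So Lemma \ref{lem:visit} applies. It leaves these two anchors with error $O(W)$, with a constant that does not depend on their previous errors. Before an anchor serves again, its load can change in only one visit, namely the next one, and only by $O(W)$. The claim follows.

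We carry this out for $\lceil\frac12e^{\gamma(J-1)}\rceil$ crossings, as Lemma \ref{lem:walk} allows, and then keep the network fixed forever. No pair falls out while the network is fixed. Before that, the grips carry over from each move to the next, so Lemma \ref{lem:legal} shows that only $uu'$ ever falls out, and only at lengths above $1-3/m\ge1-\eta$. In every step of every move, at least one grip is present, and its length is $1-O(1/m)>\frac12$. Each crossing takes at least two steps. By \eqref{eq:count}, the first $\exp(n/(4m^4))\ge2^{c\eta^4n}$ steps are therefore all $\frac12$-non-trivial.
\end{proof}

\section{Future Directions}

\begin{itemize}
\item Theorems \ref{thm:blur} and \ref{thm:upper} place the critical slack between $n^{-3}$ and $n^{-1/2}$, up to constant and logarithmic factors. What is its exponent? Is it different when only one pair is unfriendly? In that case, Theorem \ref{thm:one} gives a superpolynomial bound for $\eta=\omega(((\log n)/n)^{1/4})$.

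\item The crawler relies on our freedom to add friendly links at chosen times. Suppose instead that every $G_t$ is either $G$ or $G$ with one fixed edge added. Can there still be exponentially many non-trivial steps? Our construction does not decide this.

\item For fixed slack and one unfriendly pair, the worst-case number of $\frac12$-non-trivial steps lies between $2^{\Omega(n)}$ and $n^{O(n)}$. Which is closer to the truth?
\end{itemize}

\end{document}
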